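# An analytical comparison of all compact formulations of the metric travelling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the infimum of the worst-case ratios attained by linear formulations of polynomial size for the symmetric travelling salesman problem with triangle inequality. It equals the worst-case ratio of the optimal tour length to the Sherali–Adams bound for the set-partitioning formulation of the "clover-leaf" problem, when first the level and then the number of cities allowed on a route tend to infinity. The formulations may use arbitrary auxiliary variables and need not be symmetric or efficiently constructible, but their constraints must not depend on the distances. The numerical value of the ratio is not determined.

*Key words:* Travelling salesman problem, problem formulations, projection, set partitioning, Sherali–Adams hierarchy.

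## Introduction

A *formulation* of the travelling salesman problem (TSP) on $n$ cities is, in this paper, a polyhedron with an affine map into the space of edge variables whose image contains the incidence vector of every tour. Its *size* is its number of inequalities; equations are free. A family of formulations, one for each $n$, is *compact* if its size is polynomial in $n$. Directed formulations are included by adding the variables of opposite arcs.

A *metric* $d$ is symmetric, satisfies the triangle inequality and may vanish between distinct cities. Write $\mathrm{tsp}(d)$ for the length of a shortest tour. The *ratio* of a formulation is the least $\alpha$ such that $\mathrm{tsp}(d)\le\alpha\,dx$ for all metrics $d$ and all points $x$ of the image. Let $\alpha^*$ be the infimum of the numbers $\alpha$ for which some compact family has ratio at most $\alpha$ for all $n$.

Padberg and Sung (1991) asked whether compact formulations give better bounds than the subtour formulation of Dantzig, Fulkerson and Johnson (1954). They computed the images of three of them. Those of Miller, Tucker and Zemlin (1960) and of Fox, Gavish and Graves (1980) are weaker, and that of Claus (1984) is equivalent. In terms of worst-case ratios, the same question for all compact formulations at once is the question of what $\alpha^*$ is.

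Exact compact formulations do not exist; see Yannakakis (1991) and Fiorini et al. (2015). Pelleriti and Pokutta (2026) prove $\alpha^*\ge1.0088$. The subtour formulation has ratio at least $4/3$ in the limit, and slightly less than $3/2$ by Karlin, Klein and Oveis Gharan (2022).

For constraint satisfaction problems, Chan, Lee, Raghavendra and Steurer (2016) show that compact formulations are exactly as strong as constant levels of the hierarchy of Sherali and Adams (1990). Kothari, Meka and Raghavendra (2022) extend this to larger sizes. Both proofs use the product structure of the set of assignments, which tours lack. For the TSP, Lee, Raghavendra, Steurer and Tan (2014) obtain formulations that are optimal among the *symmetric* ones.

We give a characterization that needs no symmetry. In the clover-leaf problem of Miller, Tucker and Zemlin the salesman returns home after at most $p$ cities; we leave the number of returns free. Let $\gamma(p,k)$ be the supremum of $\mathrm{tsp}(d)$ divided by the level-$k$ bound for the set-partitioning formulation of that problem. Our main result is
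$$\alpha^*=\sup_p\,\inf_k\,\gamma(p,k).$$

Section 1 defines the bound. Section 2 shows that its gaps carry over to every small formulation. Section 3 decomposes an arbitrary metric into metrics that are sparse at small distances. Section 4 uses this decomposition to construct formulations that match the bound, and Section 5 contains conclusions. Auxiliary symbols are local to the section in which they are defined.

## 1. The set-partitioning formulation of the clover-leaf problem

Let $d$ be a metric on a home city $0$ and a set $V$ of at most $N$ other cities. A *route* $P$ is a nonempty sequence of at most $p$ distinct cities of $V$. Its cost $c(P)$ is the length of the trip from $0$ through $P$ and back. A *packing* is a set of disjoint routes, and a *partition* is a packing that covers $V$.

Level $k$ of the Sherali–Adams hierarchy for the formulation of Balinski and Quandt (1964) has a variable $y_\rho$ for each packing $\rho$ with $|\rho|\le k$:
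$$\begin{aligned}
\mathrm{SP}_{p,k}(d)=\min\ &\sum_P c(P)\,y_{\{P\}}\\
\text{s.t. }&\sum_{P\ni v,\ P\text{ disjoint from }\rho}y_{\rho\cup\{P\}}=y_\rho\quad(|\rho|<k,\ v\text{ not covered by }\rho),\\
&y_\emptyset=1,\quad y\ge0 .
\end{aligned}\tag{1}$$
Let $\gamma(p,k,N)$ be the supremum of $\mathrm{tsp}(d)/\mathrm{SP}_{p,k}(d)$ over all such $d\ne0$, and put $\gamma(p,k)=\sup_N\gamma(p,k,N)$. A single city shows that these numbers are at least 1.

For a partition $\tau$ put $z_\rho(\tau)=1$ if $\rho\subseteq\tau$ and $z_\rho(\tau)=0$ otherwise. A function on partitions is *conical of degree $j$* if it is a nonnegative combination of the $z_\rho$ with $|\rho|\le j$.

**Lemma 1.** (i) *The function $N^j-\sum_{|\rho|=j}z_\rho$ is conical of degree $j$.*

(ii) *For every solution $y$ of (1) there is a linear functional $\Lambda$ with $\Lambda z_\rho=y_\rho$ for $|\rho|\le k$ and $|\Lambda f|\le2(2N)^k\|f\|_\infty$ for all $f$.*

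**Proof.** (i) Let $W$ be a set of $j$ cities. The $z_\rho$ for which $\rho$ covers $W$ and every route of $\rho$ meets $W$ sum to 1. Add these identities over all $W$. Every packing of $j$ routes occurs.

(ii) A partition is determined by its routes of two or more cities. By Möbius inversion $f=\sum f_\rho z_\rho$ uniquely, where $\rho$ ranges over packings of such routes, and $|f_\rho|\le2^{|\rho|}\|f\|_\infty$. Put $\Lambda f=\sum_{|\rho|\le k}f_\rho y_\rho$. The equations (1) give $\sum_{|\rho|=j}y_\rho\le N^j$, and the bound follows. Both $y$ and $z$ satisfy (1), so $\Lambda z_\rho=y_\rho$ by induction on the number of one-city routes in $\rho$. □

## 2. Arbitrary formulations and the set-partitioning model

We hide a small instance among many copies of the home city. The splitting of $a$ in Lemma 2 follows the method of Göös et al. (2016) and of Kothari, Meka and Raghavendra (2022). Sinha (2018) hides small odd sets in a large graph for the matching problem.

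Let $2\le k\le N$ and put
$$k'=\lfloor k/2\rfloor,\quad\theta=N^{-18},\quad D=16\theta^{-2},\quad q=N^7,\quad m=q(32ND^p/\theta)^2,\quad\nu=N(mN^{p+1})^2 .$$
A *naming* of $U\subseteq V$ is an element of $[\nu]^U$. A *table* $Y$ lists, for each route $P$, namings $Y_{P,1},\dots,Y_{P,m}$ of the cities of $P$.

Given a partition $\tau$ of $U$, choose a table $Y$ and indices $j_P\in[m]$ uniformly and independently. The entries $Y_{P,j_P}$, $P\in\tau$, together form a uniform naming $\phi$ of $U$. For functions $a$ on namings and $b$ on tables, both with values in $[0,1]$, define
$$\psi_{a,b}(\tau)=\mathbb E\,[a(\phi)b(Y)].$$

**Lemma 2.** *For every integer $l\le k'$, the function $\psi_{a,b}$ is uniformly within $\theta^l\sqrt{\mathbb Ea}$ of a conical function of degree $l+k'$.*

**Proof.** Call $a$ *spread* if $\mathbb E[a\mid\phi_W]\le D^{|W|}\,\mathbb Ea$ for all $W\subseteq U$ and all $\phi_W$. We first show that in this case degree $k'$ suffices for an error of $\frac12\theta^{k'}\mathbb Ea$.

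For a packing $\rho$ put
$$a_\rho=\sum_{\rho'\subseteq\rho}(-1)^{|\rho\setminus\rho'|}\,\mathbb E[a\mid\phi\text{ on }\rho'].$$
Then $a=\sum_{\rho\subseteq\tau}a_\rho$ and $|a_\rho|\le(2D^p)^{|\rho|}\mathbb Ea$. Moreover $a_\rho$ has mean zero in the naming of each single route of $\rho$. Let $Z_\rho(Y)$ be the average of $a_\rho$ over the $m^{|\rho|}$ choices of entries.

By symmetrization and Khintchine's inequality, averaging $m$ independent copies of a centred variable multiplies its $L_q$-norm by at most $2\sqrt{q/m}$. Applying this to one route at a time gives $\|Z_\rho\|_q\le(\theta/8N)^{|\rho|}\mathbb Ea$. Hence $\psi_{a,b}=\sum c_\rho z_\rho$ with $c_\rho=\mathbb E[bZ_\rho]$, and by Hölder's inequality
$$c_\emptyset=\mathbb Ea\,\mathbb Eb,\qquad|c_\rho|\le(\theta/8N)^{|\rho|}\,\mathbb Ea\,(\mathbb Eb)^{1-1/q}.$$
If $\mathbb Eb<2^{-q}$, then $\psi_{a,b}\le2^{2-q}\mathbb Ea\le\frac12\theta^{k'}\mathbb Ea$, and we approximate by zero. Otherwise $|c_\rho|\le2(\theta/8N)^{|\rho|}c_\emptyset$. The terms with $|\rho|\le k'$ then form a conical function by Lemma 1(i). The others contribute at most $4(\theta/8)^{k'+1}\mathbb Ea$, as required.

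For general $a$ we use induction on $l$. If $l\le0$, the zero function will do. Otherwise start with the remainder $a$. While the remainder has mean $\mu_i$ and is not spread, choose $W\neq\emptyset$ and a naming of $W$ under which its conditional mean $\kappa_i$ exceeds $D^{|W|}\mu_i$. Remove the part $a_i$ supported on that naming, so that $\mu_i-\mu_{i+1}=\nu^{-|W|}\kappa_i$. The final remainder is spread.

Let $\rho$ consist of the routes of $\tau$ that meet $W$, and condition on their indices and selected entries. This expresses $\psi_{a_i,b}(\tau)$ as $\nu^{-|W|}$ times an average of functions $\psi_{a',b'}(\tau\setminus\rho)$, in which $\mathbb Ea'$ averages to $\kappa_i$. Apply the induction hypothesis with $l-|W|$, multiply by $z_\rho$ and sum over the possible $\rho$. Exactly one $\rho$ applies to each $\tau$, and $|\rho|\le|W|$. We obtain a conical function of degree $l+k'$ with error at most
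$$\nu^{-|W|}\theta^{l-|W|}\sqrt{\kappa_i}\le\frac{\theta^l}{4}\cdot\frac{\mu_i-\mu_{i+1}}{\sqrt{\mu_i}}.$$
These errors sum to at most $\frac12\theta^l\sqrt{\mathbb Ea}$. Adding the error for the spread remainder proves the lemma. □

**Theorem 1.** *There is an absolute integer $c$ such that the following holds for all $p$ and $2\le k\le N$. If a formulation for $n\ge N^{cp}$ cities has size at most $N^k$ and ratio $\alpha$, then*
$$1/\gamma(p,k,N)\ge1/\alpha-N^{-k}.$$

**Proof.** Let $d$ be as in Section 1. Take as cities the pairs in $V\times[\nu]$ and more than $mN^{p+1}$ spare cities. For a naming $\phi$ of $V$, let $d_\phi$ place $(v,\phi_v)$ at $v$ and all other cities at $0$. Then $\mathrm{tsp}(d_\phi)=\mathrm{tsp}(d)$, and every tour has length at most $\sum_v2d(0,v)\le N\,\mathrm{tsp}(d)$.

Call a table *proper* if no pair $(v,i)$ occurs in two entries. A uniform table is proper with probability at least $1/2$. For proper $Y$ fix a tour $T_Y$ that traverses every entry in the order of its route, with a spare city before and after it. If $\phi$ is assembled from $Y$ according to $\tau$, then $T_Y$ has $d_\phi$-length $c(\tau)=\sum_{P\in\tau}c(P)$.

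Put $\beta=\mathrm{tsp}(d)/\alpha$. By Farkas' lemma, $d_\phi(T_Y)-\beta$ is a sum of at most $N^k+1$ products $a_i(\phi)b_i(Y)$ of nonnegative functions, for all $\phi$ and all proper $Y$. Set $b_i=0$ on the other tables and rescale the factors into $[0,1]$. Then
$$\Pr(Y\text{ proper})\,(c(\tau)-\beta)=N\,\mathrm{tsp}(d)\sum_i\psi_{a_i,b_i}(\tau).$$
Apply the functional of an optimal solution of (1), and use Lemma 2 with $l=k'$. This gives
$$\mathrm{SP}_{p,k}(d)-\beta\ge-8N^{k+1}(2N)^k\theta^{k'}\,\mathrm{tsp}(d)\ge-N^{-k}\,\mathrm{tsp}(d).\qquad\square$$

## 3. A decomposition of finite metrics

Call a metric *$K$-tame* if, for some $s>0$, its diameter is at most $Ks$ and every set of diameter $r\le s$ has a spanning tree of length at most $Kr$.

Bartal, Gottlieb and Krauthgamer (2016) split metrics of bounded doubling dimension into sparse parts. We need a splitting of arbitrary metrics that is valid edge by edge. It is obtained by growing moats, in the spirit of Bateni, Hajiaghayi and Marx (2011).

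**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is a $K$ with the following property. For every metric $d$ there is a random finite family of $K$-tame metrics $d_X$ on the same cities such that*
$$\mathbb E\sum_Xd_X(u,v)\le(1+\varepsilon)\,d(u,v)\quad\text{for all }u,v,\tag{2}$$
$$\mathbb E\sum_X\mathrm{tsp}(d_X)\ge(1-\varepsilon)\,\mathrm{tsp}(d).\tag{3}$$

### 3.1. The construction

Identify cities at distance zero. Put
$$M=3e^{44/\varepsilon},\quad B=2200M,\quad K'=920M^2/\varepsilon,\quad K=4BK',\quad s_i=B^is_0,$$
where $s_0>0$ is smaller than all distances. Let $\Gamma_0$ be the network in which any two cities $u,v$ are joined by a line segment of length $d(u,v)$.

After round $i$ we have a network $\Gamma_i$ with path metric $d_i$, a closed *covered* set $U_i\subseteq\Gamma_i$, and a representative $g_i(v)\in\Gamma_i$ of each city $v$. The representatives are the *live* points. Initially $U_0=\emptyset$ and $g_0(v)=v$. In round $i\ge1$ we write $s=s_i$, measure distances by $d_{i-1}$, and call the components of $U_{i-1}$ *old*.

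1. A live point is *crowded* if the live points within $s/2$ of it have no spanning tree of length at most $K's$. Choose a maximal set of crowded points more than $3s$ apart, the *seeds*. If there are none, the round changes nothing.
2. Let $\rho(y)$ be the least uncovered length of a path from $y$ to a seed. Draw $\theta\in[3s,Ms]$ with density $1/(\theta\ln(M/3))$.
3. For each component $X$ of $\{\rho\le Ms\}$ and each $t\in\{\theta,Ms\}$, choose a maximal set of points of $X\cap\{\rho\le t\}$ more than $10t$ apart. These are the *anchors* of $X$. Join each of them to a new *hub* $o_X$ by a segment of length $s$. Add $X$ and these segments to the covered set.
4. A city $v\in X$ with $\rho(v)\le\theta$ is *caught* by $X$, and its new representative is $o_X$. Put $f(v)=g_{i-1}(v)$ for the cities caught by $X$ and $f(v)=o_X$ for all others. Output $d_X(u,v)=d_i(f(u),f(v))$.

A point of $X$ with $\rho\le t$, for $t\in\{\theta,Ms\}$, is within $11t$ of $o_X$. The new component therefore has diameter at most $22Ms$, and we call this number its *weight*. Old components have weight at most $s/100$.

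The function $\rho$ is constant on old components. A city and its representative coincide or lie in one old component, so they have the same value of $\rho$. In particular no crowded point stays live.

Every round with a seed decreases the number of live points. After the last such round $i$ we also output the metric $d_i(g_i(u),g_i(v))$.

### 3.2. Proof of Proposition 1

*Tameness.* Round $j$ creates no shortcut of length below $2s_j$ between points of $\Gamma_{j-1}$, and its hubs are at distance $s_j$ from $\Gamma_{j-1}$.

A metric output in step 4 of round $i$ has diameter at most $22Ms_i\le Ks_{i-1}/2$. Consider a set of its points with diameter $0<r\le s_{i-1}/2$, and let $j$ be least with $r\le s_j/2$. The set contains no hub of round $j$ or later. Its points were therefore live before and after round $j$, and were not crowded. Passing to a subset at most doubles the length of a minimum spanning tree, so the set has one of length at most $2K's_j\le Kr$. For the last metric this argument applies to every $r$.

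*Inequality (2).* Compare $d_{i-1}(g_{i-1}(u),g_{i-1}(v))$ with the sum of $d_i(g_i(u),g_i(v))$ and the values $d_X(u,v)$ output in round $i$. There is no increase if neither city is caught or if both are caught by the same $X$. Otherwise the increase is at most $44\theta$, by the triangle inequality, and $\rho$ takes the value $\theta$ on the segment $uv$.

The set of values in $[3s,Ms]$ taken by $\rho$ on this segment has measure at most the length of its newly covered part. The expected increase is thus at most $\varepsilon$ times that length. Summing over the rounds gives (2).

*The number of seeds.* Let $X$ contain $z_X$ seeds, and put $\sigma=\sum_Xsz_X$, each $X$ being taken with the $s$ of its round. An optimal tour $H$ of $d$ gives a closed walk in $\Gamma_i$ of length $d_X(H)$. It visits all live points within $s/2$ of a seed of $X$.

The open balls of radius $s$ around the seeds are disjoint in $\Gamma_i$. Between successive visits to two points within $s/2$ of a seed, the walk either stays in the ball or spends length at least $s$ in it. Its length in the ball is therefore at least that of a spanning tree of these points. Hence $K'sz_X\le d_X(H)$, and (2) gives
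$$\mathbb E\sigma\le2\,\mathrm{tsp}(d)/K'.\tag{4}$$

*Inequality (3).* Let $w_X$ be the total weight of the old components in $X$. From an anchor chosen with parameter $t$, follow a path of uncovered length at most $t$ to a seed. Either the seed is within $3t$, or the path meets old components of total weight at least $2t$ before it reaches distance $3t$. These components lie within $4t$ of the anchor. Anchors with the same $t$ thus use different seeds and components, and $X$ has at most $2z_X+w_X/s$ anchors.

Take these paths together with $z_X-1$ paths in $X$, each of uncovered length at most $2Ms$, that connect the seeds. The latter exist because $X$ is connected. There are $a\le3z_X+w_X/s$ paths in all.

Their uncovered stretches form a connected graph whose nodes are the anchors, seeds and old components. Choose a minimal subtree containing the anchors. At a component of weight $w$ and degree $j\ge2$, the incident stretches can be joined at cost $(j-1)w\le w+(j-2)s/100$. The numbers $j-2$ sum to at most the number of leaves. So the anchors lie on a tree in $\Gamma_{i-1}$ of length at most
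$$2Msa+w_X+sa/100\le10M(sz_X+w_X).$$
Each component is absorbed only once, so $\sum w_X\le22M\sigma$. All these trees together have length at most $230M^2\sigma$.

Tours for the metrics of round $i$ and for the points live after it combine into a closed walk in $\Gamma_i$ through the points live before it. (If one $X$ catches all cities, its tour suffices.) Delete the new segments, add the trees, and add some tree edges once more to restore parity. This gives such a walk in $\Gamma_{i-1}$. Hence
$$\mathrm{tsp}(d)\le\sum_X\mathrm{tsp}(d_X)+460M^2\sigma,$$
and (3) follows from (4). □

## 4. A family of compact formulations

### 4.1. The formulation

Number the cities $0,\dots,n-1$ and write a tour as $\pi(0),\dots,\pi(n)$ with $\pi(0)=\pi(n)=0$. We fix an even constant $Q$ and assume that $n$ is large.

We use a list of $n^{O(1)}$ functions of the tour, called *attributes*, each with $n^{O(1)}$ values. It consists of the city at each position, the position of each city, and the functions named in Section 4.2. The list depends only on $n$ and $Q$. A *clause* of width $w$ prescribes the values of at most $w$ attributes.

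The formulation $F(n,Q,w)$ has a nonnegative variable for each clause of width $w$. Its equations are all linear equations that hold when the variables are the truth values of the clauses on a tour. Its size is $n^{O(w)}$ for fixed $Q$. The variables for "$\pi(t)=u,\ \pi(t+1)=v$" are those of Fox, Gavish and Graves (1980), and their sum over $t$ and both directions defines $x_{uv}$.

A feasible point is an affine combination of tours. It thus defines a linear functional $\Lambda$ on functions of the tour, with $\Lambda1=1$, that is nonnegative on clauses of width $w$. We say that $\Lambda$ has width $w$.

Call a function *local* if the tours can be partitioned into clauses of bounded width on each of which it is constant. For $w$ large enough, the following rules apply.

- Identities between functions are preserved by $\Lambda$.
- Inequalities between local functions are preserved by $\Lambda$, and may be summed.
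- Conditioning on a clause of positive value gives a functional of correspondingly smaller width. Clauses of value zero contribute nothing.

We write $\Pr$ for the value of $\Lambda$ on an event. When auxiliary random choices are made, locality is meant for each outcome, and $\Lambda$ and $\Pr$ include the average over the outcomes.

A *window* is an interval $[a,b]$ of positions, with its $b-a$ tour edges. Every metric $d'$ satisfies
$$\Lambda\,d'(\pi(a),\pi(b))\le\sum_{a\le t<b}\Lambda\,d'(\pi(t),\pi(t+1)),\tag{5}$$
since this is a sum of triangle inequalities for $\pi(a),\pi(t),\pi(t+1)$. Conditioning on the position of a city and using cut metrics gives the subtour constraints $x(\delta(S))\ge2$.

### 4.2. Locating a set of cities on the tour

Let $S$ be a nonempty set of cities with $0\notin S$. We wish to find its positions locally, although the attributes do not depend on $S$. The tools are standard in communication complexity: fingerprints, low-degree extensions (Babai et al., 1991) and binary search on parities (Karchmer and Wigderson, 1990). See Faenza et al. (2015) for the link between protocols and formulations. What has to be proved is that the error bounds hold for $\Lambda$.

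A *pattern* is a union of at most $Q$ intervals of $\{1,\dots,n-1\}$. Let $A$ range over a list of $n^{O(1)}$ sets of non-home cities, which is specified in Lemma 4 and contains the full set. A *counterexample* to a pattern $Y$ in $A$ is a city of $A$ that lies in exactly one of $S$ and $\pi(Y)$.

We use two fingerprints of a set $T$ of cities. Both are additive under symmetric difference.

- Let $\psi_\xi(T)=\sum_{v\in T}\xi^v$, in a field of characteristic 2 with between $n^{4Q+1}$ and $2n^{4Q+1}$ elements. There are at most $n^{2Q}$ patterns. So for each tour and each $A$, some $\xi$ separates all the distinct sets $\pi(Y)\cap A$.
- Let $\mathbb F$ be a field of characteristic 2 with between $\log^8n$ and $2\log^8n$ elements. Take $H\subset\mathbb F$ with $|H|=\lceil\sqrt{\log n}\rceil$, and embed the cities in $H^m$, where $m=\lceil\log n/\log|H|\rceil$. Let $\phi_T$ be the polynomial of degree less than $|H|$ in each variable that equals the indicator of $T$ on $H^m$.

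Both $|\mathbb F|^m$ and $|\mathbb F|^{|H|}$ are polynomial in $n$. Put $\mu=\log^{-6}n$, so that $m|H|/|\mathbb F|\le\mu$. The further attributes are as follows.

- For each $A$: the first separating $\xi$, and for each position the last earlier city of $A\cup\{0\}$.
- For each $A$ and each field element: a pattern $Y$, if one exists, for which $\psi_\xi(\pi(Y)\cap A)$ equals that element, with $\xi$ as just chosen. We take the pattern whose membership changes only at positions of cities of $A$.
- For each set $T=\pi(Y)\cap A$: each value $\psi_\xi(T)$, and the restriction of $\phi_T$ to each axis-parallel line.
- For each such $T$, each bit of a fingerprint value and each city $v$: that bit for all the sets $T\cap I$, where $I$ runs through the dyadic intervals of city numbers containing $v$.

The *test in $A$* reads $\xi$ and then the pattern belonging to $\psi_\xi(S\cap A)$, the *candidate*. It rejects if there is none. Otherwise it draws a fresh uniform $\omega\in\mathbb F^m$, and accepts the candidate $Y$ if $\phi_{S\cap A}(\omega)=\phi_{\pi(Y)\cap A}(\omega)$.

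**Lemma 3.** (i) *If the test rejects, a counterexample in $A$ to any given pattern can be found locally.*

(ii) *Let $\mathcal E$ be a local event that does not depend on $\omega$ and on which a counterexample to the candidate is locally determined. Then $\Pr(\mathcal E\text{ and acceptance})\le\mu\Pr(\mathcal E)$.*

**Proof.** (i) The set given by the pattern either differs from $S\cap A$ under $\psi_\xi$, or is the candidate's set and differs under $\phi$ at $\omega$. Take a differing bit. If it differs on a dyadic interval, it differs on exactly one half. So there is exactly one $v$ for which it differs on all dyadic intervals containing $v$. This city is a counterexample and is recognized by one attribute.

(ii) Condition on a clause that determines the candidate $Y$ and the counterexample $v\in H^m$. Let $N_i$ indicate that $\phi_{S\cap A}-\phi_{\pi(Y)\cap A}$ is nonzero at $(\omega_1,\dots,\omega_i,v_{i+1},\dots,v_m)$. Then $N_0=1$, so acceptance has indicator $\sum_i(N_{i-1}-N_i)$. The average of the $i$th term over $\omega_i$ depends only on the restriction to one line, and is therefore local. It is at most $|H|/|\mathbb F|$, because a nonzero restriction has fewer than $|H|$ roots. □

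**Lemma 4.** *The test in the full set rejects with probability at most $5x(\delta(S))/Q$.*

**Proof.** Let $A_0$ be the full set, and obtain $A_{j+1}$ from $A_j$ by deleting each city with probability $\beta=\log^{-2}n$. At $J=\lceil2\ln n/\beta\rceil+1$ put $A_J=\emptyset$. A *gap* at step $j$ is a window between consecutive cities of $A_{j+1}\cup\{0\}$. It is *bad* if it contains two cities of $A_j\setminus A_{j+1}$.

For a fixed edge of a fixed tour, the expected number of steps at which its gap is bad is at most $3\beta^2J+1/n=o(1)$. By Hoeffding's inequality and a union bound over tours and edges, this remains true when the chain is drawn from a suitable list of $n^4$ chains. Their members form our list of sets $A$. For each position, the total number of bad gaps over the list is one more attribute, so the bound holds under $\Lambda$.

Run the test in every $A_j$; it accepts in $A_J$. Let $D_j$ indicate rejection in $A_j$ and acceptance in $A_{j+1}$, and let $R_j$ indicate the reverse. Rejection in $A_0$ has indicator $\sum D_j-\sum R_j$. Rejection in $A_{j+1}$ supplies a counterexample to the candidate in $A_j$. Lemma 3 therefore gives, for each edge $e$,
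$$\sum_j\Pr(D_j,\ e\text{ used})\le x_e+\sum_j\Pr(R_j,\ e\text{ used})\le(1+J\mu)x_e\le2x_e.\tag{6}$$

Suppose that the test in $A_j$ rejects and that $Y$ is the candidate in $A_{j+1}$. If $Y$ has at least $Q/2$ intervals, select the first cities of $Q/2$ of them. Otherwise select $Q/2$ distinct counterexamples in $A_j$, by applying Lemma 3(i) repeatedly and correcting one position each time. Pair every selected city with the preceding city of $A_{j+1}\cup\{0\}$.

Either one of these cities is a counterexample to $Y$ in $A_{j+1}$, or every pair has exactly one member in $S$. In the latter case the pairs lie in distinct gaps, or one lies in a bad gap. By Lemma 3(ii) and (5),
$$\Pr(D_j)\le\mu+\sum_{e\in\delta(S)}\Big(\frac2Q\Pr(D_j,\ e\text{ used})+\Pr(e\text{ used in a bad gap at step }j)\Big).$$
Sum over $j$ and use (6), $J\mu=o(1)$ and $x(\delta(S))\ge2$. □

### 4.3. Sparse sets of cities

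We next show that bounded width is almost exact on a sparse set with prescribed entries and exits. Subproblems with such interfaces also appear in Traub, Vygen and Zenklusen (2020).

Let $C$ be a set of cities of diameter at most 1 in which every subset of diameter $r$ has a spanning tree of length at most $Kr$. Root a minimum spanning tree of $C$. Give the root the *penalty* 2, and every other city $1/n$ plus twice the length of its parent edge. The penalties sum to at most $2K+3$. Any nonempty system of walks in $C$ can be extended to visit all of $C$, at a cost of at most the penalties of the unvisited cities.

**Proposition 2.** *For all $K$, $l$ and $\varepsilon\in(0,1)$ there is a $w$ with the following property. Let between 1 and $l$ edge-disjoint windows be given, and let $\Lambda$ of width $w$ fix their end cities in $C$. Then there are walks, one joining the end cities of each window, that visit all of $C$ and have total length at most*
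$$(1+\varepsilon)^2\Lambda(\ell)+4\Lambda(b)+\Lambda(\mathrm{miss})+6\varepsilon .$$
*Here $\ell$ is the length of the window edges inside $C$, $b$ is the number of window edges in $\delta(C)$, and $\mathrm{miss}$ is the penalty of the cities of $C$ that lie in no window.*

#### 4.3.1. A network for the set

Identify coincident cities. Let $G$ be the greedy $(1+\varepsilon)$-spanner of $C$, viewed as a network of segments. Thus $d\le d_G\le(1+\varepsilon)d$, and no edge $uv$ of $G$ can be bypassed by a path of length at most $(1+\varepsilon)d(u,v)$. Write $|X|$ for the length of $X\subseteq G$.

We use the following theorem of Gottlieb (2015); see also Borradaile, Le and Wulff-Nilsen (2019). *A finite metric space has a $(1+\varepsilon)$-spanner whose length is at most a constant times that of a minimum spanning tree, the constant depending only on $\varepsilon$ and the doubling dimension.*

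Sparsity bounds the doubling dimension of $(C',d_G)$ for every $C'\subseteq C$. Expand such a spanner of $(C',d_G)$ into paths of $G$. As in Filtser and Solomon (2020), these paths must contain every edge of $G$ with both ends in $C'$. Those edges therefore have total length at most $K_1\operatorname{diam}C'$, where $K_1=K_1(K,\varepsilon)\geq 1$. In particular $|G|\le K_1$.

Call an open ball of radius $r$ in $G$ *heavy* if its length exceeds $K_2r$, and let $E$ be the union of the heavy balls.

**Lemma 5.** *There is a $K_2=K_2(K,\varepsilon)$ for which $|E|\le\varepsilon$.*

**Proof.** Put $\sigma=\varepsilon/(20K_1)$, and call the fraction $\sigma$ at each end of an edge a *tip*. Suppose a ball of radius $r$ meets an edge outside its tips. Then the ball lies within that edge, or the edge has length at most $2r/\sigma$. So the ball has length at most $(2+6K_1/\sigma)r$ outside the tips. With $K_2=4+12K_1/\sigma$, at least half of every heavy ball consists of tips.

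Every heavy ball lies in a heavy ball whose fivefold enlargement is not heavy. Vitali's covering lemma, applied to the latter balls, bounds $|E|$ by ten times the length of the tips. This is at most $20\sigma K_1=\varepsilon$. □

Let the *height* $h(y)$ be the distance in $G$ from a fixed city. From every point there is a *descent*, a path along which $h$ decreases at unit rate to 0. A *slab* is a set $h^{-1}[a,b]$ with $a\geq 0$, and its thickness is $b-a$.

**Lemma 6.** *For every $\eta\in(0,1)$ there is a constant $\Gamma(\eta)$ such that, if $X$ lies in a ball of radius $R$ and in a slab of thickness $r=R/\Gamma(\eta)$, then $|X\setminus E|\le\eta R$.*

**Proof.** Suppose not, and let the slab be $h^{-1}[a,a+r]$. Consider $\rho=2^ir$ with $4r\le\rho\le\eta R/(8K_2)$. A maximal $3\rho$-separated subset of $X\setminus E$ has at least $\eta R/(3K_2\rho)\ge2$ points, so $a\ge\rho$. The descents from these points are disjoint for length $\rho$, and each crosses the band $h^{-1}[a-3\rho/4,a-\rho/2]$ within that length.

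The band thus has length at least $\eta R/(12K_2)$ inside the concentric ball of radius $2R$. That ball is not heavy, and the bands are disjoint. So there are at most $24K_2^2/\eta$ values of $\rho$, which is false for large $\Gamma(\eta)$. □

A *slice* $X$ is a union of components of a slab $h^{-1}[a,b]$, and a *piece* is a connected slice. Put $\tau(X)=\max_Xh-a$, so that $\tau(X)\le|X|$. The connected network $X^\circ$ arises by identifying the points of height $a$, and likewise those of height $b$ if there are any. The resulting points are its *terminals*.

Put $K_3=\Gamma(1/4)\geq 1$ and call $X$ *dense* if $|X|>K_3\tau(X)$. By Lemma 6,
$$|X|\le2|X\cap E|\quad\text{if $X$ is dense and lies in a ball of radius }2|X|.\tag{7}$$

#### 4.3.2. The induction

A *task* on $X$ consists of three things:

- a map $f$ from all cities to $X^\circ$ that fixes the cities in $X$;
- at most $l$ edge-disjoint windows;
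- a functional $\Lambda$ that fixes their end cities.

A *solution* has a walk in $X^\circ$ between the images of the ends of each window. It costs the length of these walks plus the penalties of the unvisited cities of $X$. Let $\mathrm{len}$ be the length of the window edges under $f$, and $\mathrm{miss}$ the penalty of the cities of $X$ outside the windows. The *excess* of the task is the least cost of a solution minus $\Lambda(\mathrm{len}+\mathrm{miss})$.

By (5), shortest paths give excess at most 0 if $X$ contains no city. The same bound holds if there is no window. In all other cases a doubled copy of $X$ can be attached to one path. This gives the *crude bound* $2|X|$.

Let $\mathrm{pen}(X)$ be the total penalty in $X$, and put
$$\theta=1-\frac1{4K_3},\qquad\Delta_t(X)=2\theta^t\big(2|X|-\tau(X)\big)+4|X\cap E| .$$

**Lemma 7.** *For all integers $t,l\geq 0$ and all $\eta>0$ there is a width for which every task on a piece $X$ has excess at most*
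$$\Delta_t(X)+\eta\big(|X|+\mathrm{pen}(X)+\Lambda(\mathrm{len})\big).\tag{8}$$

**Proof.** The crude bound settles $t=0$. Assume the lemma for $t$, with all $l$ and $\eta$. It suffices to prove it for $t+1$ with $O(\eta)$ in place of $\eta$.

Two conventions are used throughout. First, we may identify the nodes of each tree of a forest at a loss of $2l$ times its length, since each walk can be repaired with at most two copies of each forest edge. Second, we cut only at levels that contain no node of $G$, no local maximum of $h$ and no image under $f$.

*Step 1: slices with wide level sets.* Fix $\beta>0$. Let $X$ be a slice that is not dense and lies in a ball of radius $2|X|$, and write $\tau=\tau(X)$. Suppose that, for a set of levels of measure at least $3\tau/4$, the level set of $X$ lies in no connected subset of $X$ of length at most $\beta\tau$. We prove the bound with $t+1$ for such slices, with a width that may depend on $\beta$. By the crude bound we may assume $\Lambda(\mathrm{len})\le|X|/\eta$.

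Put $r_0=\min\{\beta\tau/K_3,\ 2|X|/\Gamma(\eta)\}$ and choose $r$ uniformly from $r_0/2,\dots,r_0/2^J$. Cut $X^\circ$ at levels spaced $r$ apart, with a uniform offset.

Treat crudely the resulting components that contain a terminal or are dense, and let $L$ be their total length. By Lemma 6 and (7), this costs at most four times their length in $E$, plus $O(\eta)|X|$. The other components are pieces $X_i$ of length at most $K_3r\le\beta\tau$. Levels of measure at least $3\tau/4-L$ meet two or more of them. Hence
$$\sum_i\big(2|X_i|-\tau(X_i)\big)\le2(|X|-L)-2(3\tau/4-L)\le\theta\,(2|X|-\tau).\tag{9}$$

On each cut level take a minimum spanning tree of the level set, in the metric of $X^\circ$, and keep its edges of length at most $K_3r$. For one tree edge, its length divided by $r$ sums to at most $2K_3$ over the values of $r$ for which it is kept. The number of points on a level integrates to $|X|$. So the kept edges have expected total length at most $2K_3|X|/J$. For $J\ge lK_3/\eta$ we can identify their ends at a loss of $O(\eta)|X|$. After this, walks in $X_i^\circ$ can be used as they are.

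Now sample $q$ cities of $X$ independently, in proportion to their penalties, and condition on their positions. The window ends and the samples that lie in windows are the *marks*. They divide the windows into subwindows, to which we add a window of length zero at every mark. Assign a subwindow to a component if the images of both its ends lie there. Serve each unassigned subwindow by a shortest path, using (5).

Map $X^\circ$ to $X_i^\circ$ by sending every point outside $X_i$ to the point of nearest height on a fixed descent within $X_i$ from a highest point. This increases no distance. We thus obtain tasks on the $X_i$, whose window lengths, together with those of all other subwindows, are at most the original ones edge by edge.

A city is *lost* if it lies in a window but in none assigned to its component. If a further sample is lost, it is a new mark adjacent to a mark in another component. Two points at distance $s$ are separated with probability at most $s/r$. By (5) and the symmetry among the $q+1$ samples, the expected lost penalty is at most
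$$\frac{2\Lambda(\mathrm{len})}{r(q+1)}\,\mathrm{pen}(X).$$
Since $r/|X|$ is bounded below, a constant $q$ makes this at most $\eta\,\mathrm{pen}(X)$. The induction hypothesis and (9) complete Step 1.

*Step 2: arbitrary pieces.* Let $D(s)$ be the least length of a connected subset of $X$ containing the level set at height $s$. Put $\beta'=\eta/l$; the case $l=0$ is trivial. Choose $\zeta>0$ so small that every slab of thickness $16\zeta$ has length at most $\eta/(2n)$.

Let $s_0$ be the bottom level of $X$. Given $s_i$, consider the permitted levels $s\in[s_i+\zeta,\max_Xh)$ with $D(s)\le\beta'(s-s_i)$. If there are none, stop. Otherwise let $s_{i+1}$ be one within $\zeta$ of their infimum.

The chosen values of $D$ sum to at most $\beta'|X|$. So we may identify each chosen level set to a *cut point*, at a loss of $2\eta|X|$. This turns $X^\circ$ into a chain of networks $X_i^\circ$, where the $X_i$ are slices. Retract the chain onto each of them by sending everything below or above it to the corresponding terminal. A distance in the chain is the sum of its retracted distances.

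Again sample $q$ cities and subdivide the windows. Call a cut point *spanned* if some subwindow has its ends on different sides of it. Give $X_i$ all subwindows except those whose two ends lie beyond an unspanned terminal of $X_i$.

Solutions of these tasks can be combined. For each subwindow, concatenate its walks from the slice of one end to the slice of the other. Its remaining walks are loops at spanned cut points, and can be spliced into walks that pass there.

If a further sample lies in a subwindow withheld from its slice, then marking it enlarges the set of spanned points. That set is determined by the lowest and highest marks of the original windows. By symmetry, the expected lost penalty is at most $2l\,\mathrm{pen}(X)/(q+1)$, and we take $q\ge l/\eta$.

It remains to bound the excess on each $X_i$. Every slice but the first becomes connected on adding the connecting set at its lower cut. The first becomes connected on adding the one at its upper cut. Let $D_i$ be the length added, with $D_i=0$ if there is no cut. We use the first of the following cases that applies.

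- If $\tau(X_i)<16\zeta$, the excess is at most $\eta\,\mathrm{pen}(X_i)$, since every penalty is at least $1/n$.
- If $|X_i|\le D_i$, we use the crude bound. These bounds sum to $O(\eta)|X|$. In the remaining cases $X_i$ lies in a ball of radius $2|X_i|$.
- If $X_i$ is dense, the crude bound is at most $4|X_i\cap E|$ by (7).
- Otherwise Step 1 applies with $\beta=\beta'/8$. Indeed $D(s)>\beta'\tau(X_i)/8$ for almost all $s$ between $s_i+\tau(X_i)/8$ and $s_i+\tau(X_i)-\zeta$.

Since $\sum_i\Delta_{t+1}(X_i)=\Delta_{t+1}(X)$, the lemma follows. □

**Proof of Proposition 2.** Apply Lemma 7 to $X=G$, mapping all cities outside $C$ to one city of $C$. Then $\mathrm{len}\le(1+\varepsilon)\ell+2b$ edge by edge. Choose $t$ and $\eta$ with $4\theta^tK_1\le\varepsilon$ and $\eta(K_1+2K+3)\le\varepsilon$, and use Lemma 5. Shortcut the walks and attach the unvisited cities at the cost of their penalties. □

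### 4.4. The formulation and the set-partitioning model

**Proposition 3.** *For all $K$ and $\varepsilon'>0$ there are constants $Q,p,g,w_0$ such that, for all large $n$ and all $k\ge1$, every point $x$ in the image of $F(n,Q,w_0k)$ satisfies*
$$\mathrm{tsp}(d)\le(1+\varepsilon')\,\gamma(p,k,gn)\,dx$$
*for every $K$-tame metric $d$.*

**Proof.** We build a metric $d'$ that has almost no shorter tour than $d$, and convert $\Lambda$ into a solution of (1) for $d'$.

Scale $d\ne0$ to diameter $K$; the sparsity condition then holds for $r\le1$. Put $\lambda=dx$, which is at least $K$ by (5). Let $\varepsilon$ be small, with $1/\varepsilon$ an integer. In the estimates below, constants in $O(\cdot)$ depend only on $K$.

*Cells.* Take a maximal set of non-home cities more than $1/4$ apart and a uniform radius in $[1/4,1/2]$. Assign each non-home city to the first chosen city within that radius, as in Călinescu, Karloff and Rabani (2005). The classes are the *cells*, and they have diameter at most 1.

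At most $4K+1$ chosen cities are within $1/2$ of any city. So $u$ and $v$ are separated with probability $O(d(u,v))$. Fix an outcome with
$$\sum_Cx(\delta(C))=O(\lambda).\tag{10}$$
By the subtour constraints, the number $m$ of cells is $O(\lambda)$. In each cell choose a maximal $\varepsilon$-separated set of *portals*. There are at most $\kappa=1+K/\varepsilon$ of them.

*Depots.* Select each cell with probability $\varepsilon/\kappa$. Measure the distance from a portal $a$ to a cell by its nearest portal. Call a cell *near* $a$ if it is strictly closer to $a$ than every selected cell. The expected number of cells near $a$ is at most $\kappa/\varepsilon$.

The *depots* are the selected cells and those near more than $n_0=\kappa^3/\varepsilon^2$ portals. Their expected number is at most $2\varepsilon m/\kappa$, and we fix an outcome with at most that many. Put $A=\lceil n_0/\varepsilon\rceil$ and $Q=2A^{1+1/\varepsilon}$.

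*The metric $d'$.* For a nonempty list of at most $Q$ pairs of portals of a cell, consider the least total length of walks that join these pairs and visit the whole cell. It is at most $2K+Q$. Round these lengths down to multiples of $\varepsilon$.

Only finitely many such tables occur among all possible cells with numbered portals. Fix a representative cell for each table, and let $g$ bound their numbers of cities. This is the finite-index argument of Bodlaender et al. (2016).

Replace each cell by a copy of its representative. Join portals of different copies to each other, and all portals to home, by edges of the original lengths. For the portals of depots, give the edges to home length zero. Let $d'$ be the resulting shortest-path metric. We claim that
$$\mathrm{tsp}(d)\le\mathrm{tsp}(d')+O(\varepsilon\lambda).\tag{11}$$

An optimal closed walk for $d'$ meets each copy in walks between portals. Three walks with the same ends can be concatenated into one, and so can loops at the same portal. This preserves parity and connectivity and leaves at most $\kappa^2\le Q$ walks. Replace them by walks in the original cell, at an extra cost of at most $\varepsilon$. Each edge of length zero at home is needed at most twice, so restoring its length costs at most $2K$. The total increase is at most $\varepsilon m+2K\kappa\cdot2\varepsilon m/\kappa$, which proves (11).

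*States of the cells.* Run the test of Section 4.2 for each cell $C$, in the full set. Call $C$ *located* if a nonempty pattern is accepted and the tour enters $C$ at the start of each interval and leaves $C$ at its end. These entering and leaving edges are its *end edges*. Acceptance without location exhibits a counterexample, so it has probability at most $\mu$.

Let $c(C)$ be the number of intervals if $C$ is located, and $Q$ otherwise. Lemma 4 and (10) give $\sum\Lambda c(C)=O(\lambda)$. Hence some $Q_0\in\{A,A^2,\dots,A^{1/\varepsilon}\}$ satisfies
$$\sum_C\Lambda\big(c(C)\,\mathbf 1[Q_0\le c(C)<AQ_0]\big)=O(\varepsilon\lambda).\tag{12}$$
Call $C$ *busy* if $c(C)\ge Q_0$, and *quiet* otherwise.

*Routes.* Serve the copy of a busy cell by its own trip from home. For a quiet cell, move the end cities of its intervals to nearest portals, and take optimal walks in its copy for the resulting list.

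A *link* is an end edge of two quiet cells. Links join the walks into chains, and positions increase along a chain. Give the positions a uniformly random order of priority, and put $L=1/\varepsilon$. Cut each link that has the least priority among some $L$ consecutive links of its chain; this is the selection rule of Schleimer, Wilkerson and Aiken (2003).

A cut link is least among $\lceil L/2\rceil$ consecutive links that begin or end with it. So each link is cut with probability at most $4\varepsilon$. Every remaining chain has at most $L$ walks, and we join its two ends to home. Assign each city of a copy to the first of that copy's walks that visits it, and take shortcuts.

For every tour and all outcomes of the tests, this gives a partition into routes of at most $p=Lg$ cities. The route of a given city is determined by examining $O(L)$ cells. Thus, for a suitable $w_0$,
$$y_\rho=\Pr(\text{all routes of }\rho\text{ occur})$$
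is nonnegative for $|\rho|\le k$. The equations (1) are identities in the tour, so $y$ is feasible.

*The cost of $y$.* Each shortcut is a local inequality, so it suffices to bound the constituents of the trips.

Trips for busy cells cost $O(1)$ each, and $O(\lambda/Q_0)=O(\varepsilon\lambda)$ in all. Cut links also cost $O(\varepsilon\lambda)$.

For a quiet cell $C$, condition on its state and apply Proposition 2. A missed city is a counterexample, and a window edge in $\delta(C)$ contains one. By Lemma 3(ii), these terms contribute $O(\mu)\,x(\delta(C))$. The passage to portals and to the representative costs at most $2\varepsilon c(C)+\varepsilon$. The walks in quiet cells therefore cost at most
$$\sum_C\sum_{e\subseteq C}d(e)x_e+O(\varepsilon\lambda).$$

An uncut link $e$, or an end edge $e$ at home, costs at most $d(e)+2\varepsilon$. Any other end edge $e$ of a quiet cell that is not a link has its portal $a$ there and leads to another cell $C'$. If $C'$ is a depot or is not near $a$, then $d'(a,0)\le d(e)+2\varepsilon$. Otherwise call the end *costly* and charge $K$ for it.

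At most $2n_0Q_0$ costly ends lead to a given $C'$, and their number is local. There are two cases.

- If $c(C')\ge AQ_0$, their number is at most $2\varepsilon c(C')$.
- Otherwise $C'$ is located. An edge $e\in\delta(C')$ that is used but is not an end edge of $C'$ contains a counterexample, so this has probability at most $\mu x_e$. The other costly ends number at most $2c(C')$. They occur only if $C'$ is busy, since otherwise they would be links.

By (10) and (12), the costly ends contribute $O(\varepsilon\lambda)$. No edge has been charged its length twice, so $\mathrm{SP}_{p,k}(d')\le(1+O(\varepsilon))\lambda$. Together with (11) and $\gamma\ge1$, this proves the proposition. □

**Theorem 2.** *For every $\varepsilon>0$ there are constants $p$ and $C$ such that, for all $n\ge3$ and $k\ge1$, there is a formulation for $n$ cities of size at most $n^{Ck}$ and ratio at most $(1+\varepsilon)\,\gamma(p,k,Cn)$.*

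**Proof.** Choose $\varepsilon'$ with $(1+\varepsilon')^2/(1-\varepsilon')\le1+\varepsilon$. Take $K$ from Proposition 1 and the formulation from Proposition 3, both for $\varepsilon'$. With $\gamma=\gamma(p,k,gn)$, every metric $d$ and every $x\ge0$ in the image satisfy
$$(1-\varepsilon')\,\mathrm{tsp}(d)\le\mathbb E\sum_X\mathrm{tsp}(d_X)\le(1+\varepsilon')\,\gamma\,\mathbb E\sum_Xd_Xx\le(1+\varepsilon')^2\gamma\,dx .$$
All points of the image are nonnegative by construction. For the finitely many remaining $n$, use the convex hull of the tours and increase $C$. □

**Theorem 3.** $\alpha^*=\sup_p\inf_k\gamma(p,k)$.

**Proof.** Theorem 2 gives, for each $\varepsilon$, a $p$ with $\alpha^*\le(1+\varepsilon)\inf_k\gamma(p,k)$.

Conversely, let a family have size at most $n^a$ and ratio at most $\alpha$. Fix $p$, put $k=\lceil acp\rceil+2$, and apply Theorem 1 with $n=N^{cp}$. Letting $N\to\infty$ gives $\gamma(p,k)\le\alpha$. □

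## 5. Conclusions

For worst-case ratios on metrics, the comparison of all compact formulations of the TSP reduces to the study of the linear program (1). Some compact family improves on the worst-case ratio of the subtour formulation if and only if $\sup_p\inf_k\gamma(p,k)$ is smaller than that ratio. Gap examples for (1) with fixed $p$ and arbitrarily large $k$ yield lower bounds for all compact formulations, and every true lower bound can be approached in this way.

Theorems 1 and 2 allow $k$ to grow with the number of cities. They therefore relate level $k$ to size $n^{\Theta(k)}$ in the quasi-polynomial and subexponential ranges as well, up to a polynomial change in the number of cities and a factor $1+\varepsilon$ in the ratio.

We have not determined $\alpha^*$, nor decided whether it is below $4/3$. The constants in Theorem 2 are very large and partly nonconstructive, and we do not claim that its equations can be listed in polynomial time. Sections 3 and 4 use the symmetry of the distances, and we have no corresponding characterization for the asymmetric problem.

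## References

- L. Babai, L. Fortnow, L. Levin and M. Szegedy, "Checking computations in polylogarithmic time," *Proc. STOC* (1991).
- M. Balinski and R. Quandt, "On an integer program for a delivery problem," *Operations Research* 12 (1964).
- Y. Bartal, L.-A. Gottlieb and R. Krauthgamer, "The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme," *SIAM J. Computing* 45 (2016).
- M. Bateni, M. Hajiaghayi and D. Marx, "Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth," *J. ACM* 58 (2011).
- H. Bodlaender, F. Fomin, D. Lokshtanov, E. Penninkx, S. Saurabh and D. Thilikos, "(Meta) kernelization," *J. ACM* 63 (2016).
- G. Borradaile, H. Le and C. Wulff-Nilsen, "Greedy spanners are optimal in doubling metrics," *Proc. SODA* (2019).
- G. Călinescu, H. Karloff and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Computing* 34 (2005).
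- S.O. Chan, J. Lee, P. Raghavendra and D. Steurer, "Approximate constraint satisfaction requires large LP relaxations," *J. ACM* 63 (2016).
- A. Claus, "A new formulation for the travelling salesman problem," *SIAM J. Algebraic and Discrete Methods* 5 (1984).
- G. Dantzig, D. Fulkerson and S. Johnson, "Solution of a large-scale traveling-salesman problem," *Operations Research* 2 (1954).
- Y. Faenza, S. Fiorini, R. Grappe and H.R. Tiwary, "Extended formulations, nonnegative factorizations, and randomized communication protocols," *Mathematical Programming* 153 (2015).
- A. Filtser and S. Solomon, "The greedy spanner is existentially optimal," *SIAM J. Computing* 49 (2020).
- S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," *J. ACM* 62 (2015).
- K. Fox, B. Gavish and S. Graves, "An $n$-constraint formulation of the (time-dependent) traveling salesman problem," *Operations Research* 28 (1980).
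- M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Computing* 45 (2016).
- L.-A. Gottlieb, "A light metric spanner," *Proc. FOCS* (2015).
- M. Karchmer and A. Wigderson, "Monotone circuits for connectivity require super-logarithmic depth," *SIAM J. Discrete Mathematics* 3 (1990).
- A. Karlin, N. Klein and S. Oveis Gharan, "A (slightly) improved bound on the integrality gap of the subtour LP for TSP," *Proc. FOCS* (2022).
- P. Kothari, R. Meka and P. Raghavendra, "Approximating rectangles by juntas and weakly exponential lower bounds for LP relaxations of CSPs," *SIAM J. Computing* 51 (2022).
- J. Lee, P. Raghavendra, D. Steurer and N. Tan, "On the power of symmetric LP and SDP relaxations," *Proc. CCC* (2014).
- C. Miller, A. Tucker and R. Zemlin, "Integer programming formulation of traveling salesman problems," *J. ACM* 7 (1960).
- M. Padberg and T.-Y. Sung, "An analytical comparison of different formulations of the travelling salesman problem," *Mathematical Programming* 52 (1991).
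- N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578 (2026).
- S. Schleimer, D. Wilkerson and A. Aiken, "Winnowing: local algorithms for document fingerprinting," *Proc. SIGMOD* (2003).
- H. Sherali and W. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Mathematics* 3 (1990).
- M. Sinha, "Lower bounds for approximating the matching polytope," *Proc. SODA* (2018).
- V. Traub, J. Vygen and R. Zenklusen, "Reducing path TSP to TSP," *Proc. STOC* (2020).
- M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Computer and System Sciences* 43 (1991).
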